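# Refined Margins are Necessary and Sufficient for Explaining Gradient Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient boosters often have much smaller margins than AdaBoost and yet generalize better. Grønlund, Kamma and Larsen (2020) attributed this to a refined margin that accounts for the size of the base learners' predictions. Their evidence was an upper bound and experiments. We prove that when there are many irrelevant features, a refined margin governs least squares gradient boosting on each individual distribution, both from above and from below. In particular, suppose that the labels are noisy and that the best excess risk attainable with refined margin complexity $N$ is of order $N^{-b}$, where $b<1-\eta/2$ and $\eta$ is the learning rate. Then the excess risk with $m$ samples, at the best stopping time, is $m^{-b/(1+2b)}$ up to logarithmic factors. The lower bound covers every number of rounds, including those past interpolation. We also show that large margins can be harmful. To learn a disjunction of $M$ variables, AdaBoost and every approximate margin maximizer need about $M^2$ samples, whereas about $M$ suffice for gradient boosting.

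## 1 Introduction

Boosting builds an accurate predictor as a sum of simple ones, usually decision trees. AdaBoost [FS97] adds trees that predict $\pm1$. Gradient boosters [Fri01] such as XGBoost and LightGBM add regression trees, whose leaves hold arbitrary real numbers.

The standard account of why such sums generalize is margin theory [SFBL98]. A voting classifier is a convex combination $f=\sum_h\alpha_hh$ of base learners from a class $\mathcal H$, and its margin on $(x,y)$ is $yf(x)$. Let $S$ consist of $m$ samples from a distribution $\mathcal D$, and let $\mathcal L_S^\theta(f)$ be the fraction of them with margin below $\theta$. The bound of Koltchinskii and Panchenko [KP02], applied to margins shifted by $\theta/2$, states that for fixed $\theta\in(0,1]$, with probability $1-\delta$ every voting classifier satisfies
$$\Pr_{\mathcal D}[yf(x)<\theta/2]\le \mathcal L_S^\theta(f)+O\left(\sqrt{\frac{\ln(|\mathcal H|/\delta)}{\theta^2m}}\right).\tag{1}$$
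The worst case is now well understood. Larsen and Schalburg [LS25] proved a margin bound matching the lower bounds of [GKL+19, GKL20], and Høgsgaard [Høg26] matched the lower bound for AdaBoost of [HLR23].

Grønlund, Kamma and Larsen [GKL20] found that margins rank real algorithms incorrectly. In their experiments LightGBM had far smaller margins than AdaBoost, and also a smaller test error. They noticed that its trees predict values close to zero on most points. They then gave a bound in which $\theta^{-2}$ is replaced by $\max\{\sigma^2\theta^{-2},\theta^{-1}\}$, where $\sigma^2$ is a high moment, over $x$, of the variance of the votes $h(x)$. This quantity ranked the algorithms correctly. They left open whether it is the actual explanation.

Existing theory cannot decide this. Comparing two upper bounds does not show that one algorithm beats another. The lower bounds above construct a hard distribution and show that *some* voting classifier, or *some* weak learner, performs badly on it. An explanation should instead take the distribution as given and predict both when the algorithm succeeds and when it fails.

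**Setting.** Let $\mathcal D$ be a distribution over $[0,1]^d\times\{-1,1\}$ with $d\le m^{O(1)}$, and let $f^*(x)=\mathbb E[y\mid x]$. Trees have at most $L\ge2$ leaves and split at multiples of $1/(2m)$. The base class $\mathcal G$ consists either of all *regression trees*, or of all real multiples of *classification trees*, which have leaves in $\{-1,1\}$. We write $\|\cdot\|_{\mathcal D}$ for the $L_2(\mathcal D)$ norm and $\langle g,h\rangle_S=\frac1m\sum_ig(x_i)h(x_i)$, with norm $\|\cdot\|_S$.

*Least squares boosting* with learning rate $\eta\in(0,1]$ starts from $F_0=0$. In round $t$ it picks $h_t\in\mathcal G$ minimizing $\|y-F_t-h_t\|_S$ and sets $F_{t+1}=F_t+g_t$, where $g_t=\eta h_t$. Ties are broken arbitrarily, and regression leaves without training points predict $0$. Let $\bar F$ be $F$ clipped to $[-1,1]$. The *excess risk* of $F$ is $R(F)=\|\bar F-f^*\|_{\mathcal D}^2$.

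We say that $\mathcal D$ has *many irrelevant features* if at least $m^{1+\zeta}$ coordinates, for a fixed $\zeta>0$, are uniform on $[0,1]$ and independent of each other and of everything else. The remaining coordinates are arbitrary.

Throughout, $\lambda=\sqrt{\ln m/m}$. The letters $c,C$ denote positive constants, which may change between occurrences. They depend only on fixed parameters such as $L,\eta,\zeta$, the exponent bounding $d$, and the failure probability $\delta$. We assume that $m$ exceeds such a constant.

### 1.1 Our contribution

For an ensemble $F=\sum_jg_j$ with $g_j\in\mathcal G$, define the *refined margin complexity*
$$N(F)=\Big(\sum_j\|g_j\|_{\mathcal D}\Big)^2 .$$
Section 3 shows that this is $\theta^{-2}$ for classification trees and a version of $\sigma^2\theta^{-2}$ for regression trees. We describe a distribution by its two *refined margin curves*, which differ only in clipping:
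$$a(N)=\inf_{N(F)\le N}\|F-f^*\|_{\mathcal D}^2,\qquad \bar a(N)=\inf_{N(F)\le N}\|\bar F-f^*\|_{\mathcal D}^2 .$$

**Upper and lower bounds for every distribution.** Stop least squares boosting at the first round $\tau$ in which no tree reduces the mean squared training error by more than $C\lambda^2$. For every $\mathcal D$ and every $N\ge1$, with probability $1-\delta$,
$$R(F_\tau)\le C\left(a(N)+\Big(\frac{N\ln m}{m}\Big)^{1/5}\right).\tag{2}$$
For every $\mathcal D$ with many irrelevant features, with probability $1-\delta$,
$$R(F_T)\ge\bar a(Cm)\qquad\text{for all }T.\tag{3}$$
Thus with $m$ samples, gradient boosting competes with every ensemble of complexity well below $m/\ln m$, and it never beats the best ensemble of complexity $O(m)$.

**The exact learning curve.** Our main result determines the rate as well. Suppose that $\mathcal D$ has many irrelevant features, that $|f^*|\le1/2$, and that $cN^{-b}\le\bar a(N)\le a(N)\le CN^{-b}$ for $1\le N\le m$, where $0<b<1-\eta/2$. Then with probability $1-\delta$, boosting regression trees gives
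$$\frac{c}{(\ln m)^b}\Big(\frac{\ln m}{m}\Big)^{\frac b{1+2b}}\ \le\ \inf_TR(F_T)\ \le\ R(F_\tau)\ \le\ C\Big(\frac{\ln m}{m}\Big)^{\frac b{1+2b}}.\tag{4}$$
No property of the distribution other than $b$ affects the exponent.

**Large margins can be harmful.** On every distribution with a rare class and many irrelevant features, the classic margin limits AdaBoost and all approximate margin maximizers. For disjunctions this makes them quadratically less sample efficient than gradient boosting. In the same example gradient boosting provably has both smaller margins and smaller error, as observed in [GKL20].

**Scope.** The upper bound extends to the logistic loss and to Newton steps with a floor on the Hessian. The lower bounds (3) and (4) are proved only for the squared loss, and (4) covers only rates slower than $m^{-1/3}$. We assume that the best tree is found in each round, which implementations guarantee only for stumps, although (3) also holds for greedily grown regression trees. Finally, the lower bounds concern data with more features than samples. With few features, boosting eventually fits the whole low-dimensional span of the trees, whatever the margins are.

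## 2 The cost of large margins

Irrelevant features produce margins on any training set. This follows from a known result on random polytopes.

**Lemma 1** ([GH02, LPRT05]). *There is an absolute constant $c_0>0$ such that the following holds. Let $m^{1+\zeta}\le p\le2^m$, and let $z_1,\dots,z_p$ be independent and uniform in $\{-1,1\}^m$. With probability tending to $1$ as $m\to\infty$, the convex hull of $\pm z_1,\dots,\pm z_p$ contains $c_0v$ for every $v\in[-1,1]^m$ with $\sum_iv_i^2\le\ln(p/m)$.*

Apply the lemma to the stumps that split an irrelevant feature at $1/2$. With probability $1-o(1)$ the sample has the following property, for a constant $c\le1$.

> **(P)** For every $v\in[-1,1]^m$ with $\|v\|_S\le\lambda$, some voting classifier over $\pm1$ stumps takes the values $cv$ on $S$.

In this section, voting classifiers are over classification trees. Let $\theta_S$ be the largest minimal margin attainable on $S$. The classic margin curve of $\mathcal D$, with the two classes weighted equally, is
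$$\mu(\theta)=\inf_f\Big(\Pr[f(x)<\theta\mid y=1]+\Pr[f(x)>-\theta\mid y=-1]\Big).$$

**Theorem 2.** *Fix $K\ge4$. Let $\mathcal D$ have many irrelevant features, and let $\pi=\Pr[y=1]\in[\lambda^2,1/2]$. With probability $1-\delta$, every voting classifier $f$ satisfies*
$$\Pr[f(x)<0\mid y=1]\ \ge\ \mu\big(c\lambda/\sqrt\pi\big)-2\mathcal L_S^{\theta_S/K}(f)-C\sqrt\pi .$$
*Moreover, if AdaBoost picks a tree of least weighted error in each round, then its output $f$ after any $T\ge1$ rounds has $\mathcal L_S^{\theta_S/4}(f)\le(8\pi)^{1/4}$.*

*Proof.* By a Chernoff bound we may assume that at most $2\pi m$ samples are positive. Apply (P) to $\lambda/\sqrt{2\pi}$ times their indicator vector. This gives a voting classifier $f_0$ equal to $s=c\lambda/\sqrt{2\pi}\le1$ on the positive samples and to $0$ on the others. The voting classifier $(f_0-s/2)/(1+s/2)$ shows that $\theta_S\ge s/3$.

Let $\theta=s/(3K)\le\theta_S/K$. Since $\ln|\mathcal H|=O(\ln m)$ and $\Pr[y=-1]\ge1/2$, inequality (1) gives, for every $f$,
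$$\Pr[f(x)>-\theta/2\mid y=-1]\le2\mathcal L_S^{\theta_S/K}(f)+C\sqrt\pi .$$
The voting classifier $(f+\theta/4)/(1+\theta/4)$ is at least $\theta/5$ where $f\ge0$, and at most $-\theta/5$ where $f\le-\theta/2$. Hence
$$\mu(\theta/5)\le\Pr[f(x)<0\mid y=1]+\Pr[f(x)>-\theta/2\mid y=-1],$$
which proves the first statement.

Under any weighting of $S$, some tree has correlation at least $\theta_S$ with the labels. So AdaBoost's correlations satisfy $\gamma_t\ge\theta_S$. We may assume $\gamma_t<1$, as otherwise it outputs a perfect tree. Its coefficients are $\alpha_t=\operatorname{artanh}\gamma_t$, and its mean exponential loss is $W_T=\prod_t1/\cosh\alpha_t$. By concavity of $\tanh$ on $[0,\infty)$, we have $\ln\cosh\alpha_t\ge\alpha_t\gamma_t/2$. Therefore $\ln(1/W_T)\ge\frac{\theta_S}2\sum_t\alpha_t$.

A point with margin below $\theta_S/4$ thus has exponential loss above $\sqrt{W_T}$, and the fraction of such points is at most $\sqrt{W_T}$. Comparing the first tree with a constant gives $W_T\le W_1\le\sqrt{8\pi}$. ∎

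**Disjunctions.** Let $x_1,\dots,x_M\in\{0,1\}$ be independent with mean $q$, where $(1-q)^M=1-\pi$. Let $y=1$ exactly when some $x_j=1$, and add many irrelevant features. The constant classifier $-1$ has error $\pi$.

Following [GKL20], we measure the margins of a sum of regression trees after dividing by $\sum_t\|g_t\|_\infty$. The result is a voting classifier, since a regression tree bounded by $1$ is a convex combination of classification trees.

**Corollary 3.** *For every $K\ge4$ there are constants $\pi,C'>0$ such that, whenever $C'M\le m/\ln m\le M^2$, the following hold with probability $1-2\delta$.*

1. *AdaBoost as in Theorem 2, after any $T\ge1$ rounds, has error at least $0.9\pi$. So does every voting classifier with minimal margin at least $\theta_S/K$.*
2. *Least squares boosting with regression trees has error at most $0.1\pi$ at round $\tau$, although its margin is below $\theta_S/K$ on at least $40\%$ of $S$.*

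*Proof.* Fix a voting classifier $f$ and values $z$ of the irrelevant features. Each tree tests fewer than $L$ variables, so $\sum_j|f(e_j,z)-f(0,z)|\le2L$. If $f(0,z)\le-\theta$, then $f(e_j,z)\ge\theta$ for at most $L/\theta$ unit vectors $e_j$. Given $y=1$, each $e_j$ has probability at most $1/M$, and two or more ones occur with probability at most $\pi$. If instead $f(0,z)>-\theta$, then every negative example with this $z$ counts towards $\mu$. Averaging over $z$ gives
$$\mu(\theta)\ge1-\pi-\frac L{\theta M}.$$
Since $\lambda M\ge1$, we get $\mu(c\lambda/\sqrt\pi)\ge1-C\sqrt\pi$. Part 1 follows from Theorem 2 for small $\pi$.

For part 2, take $F=-1+2\sum_jx_j$. As $Mq\le2\pi$, we have $N(F)\le(1+2M\sqrt q)^2\le9M$ and $\|F-f^*\|_{\mathcal D}^2\le4(Mq)^2\le16\pi^2$. Here $f^*=y$, so the classification error is at most the excess risk. By (2) it is at most $C(\pi^2+(M\lambda^2)^{1/5})$. This is at most $0.1\pi$ if we choose $\pi$ small and then $C'$ large. Theorem 2 then forces $2\mathcal L_S^{\theta_S/K}\ge0.9-C\sqrt\pi\ge0.8$. ∎

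## 3 Refined margin curves

**Relation to margins.** Let $f=\sum_h\alpha_hh$ be a voting classifier and let $F=f/\theta$, so that margin $\theta$ is rescaled to $1$. If the base learners take values $\pm1$, then $N(F)=\theta^{-2}$. In general, Jensen's inequality gives
$$N(F)\le\theta^{-2}\,\mathbb E_x\sum_h\alpha_hh(x)^2=\theta^{-2}\,\mathbb E_x\sum_h\alpha_h\big(h(x)-f(x)\big)^2+\|F\|_{\mathcal D}^2 .$$
The last term is at most $4$ whenever $\|F-f^*\|_{\mathcal D}\le1$. The first term is the quantity $\sigma^2\theta^{-2}$ of [GKL20], taken under $\mathcal D$ and with the high moment lowered to a mean.

**Admissible accuracies.** Our theorems do not require exact power laws. For $\varepsilon\in(0,1]$, let $N_\varepsilon=\varepsilon^2/\lambda^2$. Call $\varepsilon$ *$b$-admissible* if
$$\varepsilon N_\varepsilon^b\ge1\qquad\text{and}\qquad a(N)\le\varepsilon\,(N_\varepsilon/N)^b\quad\text{for all }0<N\le N_\varepsilon .$$
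This implies $N_\varepsilon\ge1$, so $\varepsilon\ge\lambda$. Since $a\le1$ is nonincreasing and $\varepsilon N_\varepsilon^b=\varepsilon^{1+2b}\lambda^{-2b}$, each of the following choices is $b$-admissible provided that it is at most $1$:

- $\varepsilon=\max\{a(N),(N\lambda^2)^{b/(1+2b)}\}$, for any $N\ge1$;
- $\varepsilon=C_0\lambda^{2b/(1+2b)}$, if $C_0\ge1$ and $a(N)\le C_0N^{-b}$ for $1\le N\le m$.

The first choice with $b=1/3$ turns Theorem 5 below into (2). The second turns Theorems 5 and 8 into (4), because $C\varepsilon^2m=CN_\varepsilon\ln m$ and $N_\varepsilon^{-b}\ge c\varepsilon$.

**The choice of trees can halve the exponent.** Fix $\nu\in(0,1/3)$. Draw a category $j\ge1$ with probability $P_j\propto j^{-1-\nu}$, and let $f^*=(-1)^j/2$. The features are the indicators of the first $m^2$ categories, together with many irrelevant features. The appendix proves the following.

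**Claim 4.** *For $1\le N\le m$, both $a(N)$ and $\bar a(N)$ are $\Theta(N^{-b})$, where $b=\nu/(1-\nu)$ for regression trees and $b=\nu/2$ for classification trees.*

Up to logarithms, regression trees therefore give excess risk $m^{-\nu/(1+\nu)}$. With the same loss and tree size, classification trees give $m^{-\nu/(2+2\nu)}$. By Theorem 8, they do no better before the training error falls below $1/20$, which is a fifth of the Bayes error. They never do better than order $m^{-\nu/2}$.

**Comparison to earlier work.** Least squares boosting is the pure greedy algorithm of approximation theory, and $\sqrt{N(F)}$ is the variation norm for the normalized dictionary of trees. The potential function in Section 4 goes back to DeVore and Temlyakov [DT96]. Livshits [Liv04, Liv07] showed that without noise this algorithm is optimal on classes of slowly approximable targets. It is not optimal on all classes [KS25], so some restriction on $b$ is to be expected. Barron et al. [BCDD08] proved statistical upper bounds like the one in (4) for orthogonal and relaxed greedy algorithms. Our upper bound adapts these ideas. The main new ingredients are the lower bounds, which apply to each given distribution at every round.

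For Gaussian features, [CKLG21, SDY22] analyze the maximum $\ell_1$-margin classifier, and [SDY22] shows that it is suboptimal. Su et al. [SLL26] study the risk of interpolating $\ell_2$-boosting over a fixed dictionary. For disjunctions, Hatano and Warmuth [HW03] found a quadratic gap in the *number of rounds* between AdaBoost and covering algorithms. Sabato et al. [SSS+15] found one between the uniform convergence rate and the optimal rate. Corollary 3 concerns the test error of every approximate margin maximizer.

## 4 Generalization bound proof

We prove the upper bound for a wider family of algorithms. The loss is $\Phi(F(x))-yF(x)$, in one of two cases.

- *Squared loss:* $\Phi(v)=v^2/2$. Set $k=2$.
- *Logistic loss:* $\Phi(v)=\ln\cosh v$. Set $k=1$, and let $\bar F=\tanh F$ in the definition of $R$.

Let $\mathcal E_{\mathcal D}(F)$ and $\mathcal E_S(F)$ be the averages, over $\mathcal D$ and over $S$, of
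$$\Phi(F(x))-f^*(x)F(x)-\inf_v\big(\Phi(v)-f^*(x)v\big).$$
For the squared loss this is $\frac12(F(x)-f^*(x))^2$. For the logistic loss we define $a(N)$ using $\mathcal E_{\mathcal D}$. In both cases $\mathcal E_{\mathcal D}(0),\mathcal E_S(0)\le1$, and $\Phi''\le1$ gives $\|\bar F-f^*\|_S^2\le2\mathcal E_S(F)$.

Fix $0<\eta\le\omega\le1$. In round $t$, the algorithm computes the residual $r_t=y-\Phi'(F_t)$ and chooses any weights $w_i\in[\omega,1]$. It takes $h_t\in\mathcal G$ maximizing $2\langle r_t,h\rangle_S-\|h\|_w^2$, where $\|h\|_w^2=\frac1m\sum_iw_ih(x_i)^2$, and adds $g_t=\eta h_t$. Gradient steps have $\omega=1$. Newton steps with a floor have $w_i=\max\{\Phi''(F_t(x_i)),\omega\}$. Define
$$\rho_t=\max_{g\in\mathcal G,\ \|g\|_S=1}\langle r_t,g\rangle_S,\qquad A_t=1+\sum_{s<t}\|g_s\|_S,\qquad\beta=\sqrt\omega\Big(1-\frac\eta{2\omega}\Big).$$

**Theorem 5.** *Let $0<b<k\beta/2$. There is a constant $C_\star$ such that the following holds, with $\tau$ the first round in which $\rho_\tau\le C_\star\lambda$. For every $\mathcal D$ and every $b$-admissible $\varepsilon$, with probability $1-\delta$ we have $R(F_\tau)\le C\varepsilon$.*

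For least squares boosting the condition on $b$ reads $b<1-\eta/2$.

**Proof overview.** Boosting never shrinks its earlier trees, so the difficulty is to keep $A_t$ small. We compare $F_t$ with a good ensemble whose size is a small fraction of $A_t$. Whenever $F_t$ is much worse than that ensemble, its error falls quickly relative to the growth of $A_t$. This bounds $A_\tau$, and with it the number of trees.

Let $\xi=y-f^*$ and $B_*=\varepsilon/\lambda\ge1$, and fix $b'\in(b,k\beta/2)$. The *size* of an ensemble $\sum_jg_j$ is $\sum_j\|g_j\|_S$.

**Claim 6.** *There are constants $C_1,C_2\ge1$ such that with probability $1-\delta/4$:*

1. *every tree $g$ satisfies $|\langle\xi,g\rangle_S|\le C_1\lambda\|g\|_S$;*
2. *for every $B\in(0,B_*]$, some ensemble $G$ of size at most $B$ has $\mathcal E_S(G)\le C_2\varepsilon(B_*/B)^{2b'}$.*

*Proof.* Condition on the inputs. There are $m^{O(1)}$ possible leaves. By Hoeffding's inequality and a union bound, the sum of the $\xi_i$ over any leaf with $n$ samples is at most $C\sqrt{n\ln m}$ in absolute value. Cauchy–Schwarz over the leaves of $g$ gives part 1.

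For each integer $j\ge0$, admissibility provides $G_j$ with $\sqrt{N(G_j)}\le2^{-j}B_*$ and $\mathcal E_{\mathcal D}(G_j)\le2\varepsilon\cdot2^{2bj}$. Choose $s\in(0,1)$ with $(2b+s)/(1-s)=2b'$. Since $\mathbb E\|g\|_S\le\|g\|_{\mathcal D}$, Markov's inequality and a union bound show that, simultaneously for all $j$,
$$\operatorname{size}(G_j)\le C2^{-(1-s)j}B_*,\qquad\mathcal E_S(G_j)\le C\varepsilon\,2^{(2b+s)j}.$$
The least $j$ for which the first bound is at most $B$ gives part 2. ∎

Choose $\kappa\in(0,\min\{\beta,1/2\})$ so small that $(\beta-\kappa)(k-2\kappa)\ge2b'(1+\kappa)^2$, and set $C_\star=C_1/\kappa$.

**Lemma 7.** *On the event of Claim 6, we have $A_\tau\le C\varepsilon/\lambda$, $\tau\le C\varepsilon/\lambda^2$ and $\mathcal E_S(F_\tau)\le C\varepsilon$.*

*Proof.* The class $\mathcal G$ is closed under scaling. Hence $\|h_t\|_w=\max_h\langle r_t,h\rangle_S/\|h\|_w\in[\rho_t,\rho_t/\sqrt\omega]$ and $\langle r_t,h_t\rangle_S=\|h_t\|_w^2$. Together with $\sqrt\omega\|h\|_S\le\|h\|_w\le\|h\|_S$, this gives
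$$\eta\rho_t\le\|g_t\|_S\le\rho_t,\qquad\langle r_t,g_t\rangle_S-\tfrac12\|g_t\|_S^2\ge\beta\rho_t\|g_t\|_S .$$
In particular the training loss never increases. For either loss we get $\rho_t\le\|r_t\|_S\le2$, and so $A_{t+1}\le3A_t$.

Write $E_t=\mathcal E_S(F_t)$. The negative gradient of $\mathcal E_S$ at $F_t$ is $u_t=r_t-\xi$. For $t<\tau$ we have $C_1\lambda\le\kappa\rho_t$. Since $\Phi''\le1$,
$$E_{t+1}\le E_t-\langle u_t,g_t\rangle_S+\tfrac12\|g_t\|_S^2\le E_t-(\beta-\kappa)\rho_t\|g_t\|_S .\tag{5}$$

Next, let $G$ have size at most $B$. For every $t$ we have $\langle u_t,G-F_t\rangle_S\le(\rho_t+C_1\lambda)(A_t+B)$. It follows that
$$(k-\kappa)E_t\le\mathcal E_S(G)/\kappa+(\rho_t+C_1\lambda)(A_t+B).\tag{6}$$
For the logistic loss, this follows from convexity of $\mathcal E_S$. For the squared loss, write $2E_t=\langle u_t,f^*-G\rangle_S+\langle u_t,G-F_t\rangle_S$ and bound the first term by $2\sqrt{E_t\mathcal E_S(G)}\le\kappa E_t+\mathcal E_S(G)/\kappa$.

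Let $\Psi=C_2\kappa^{-2-2b'}\varepsilon B_*^{2b'}$, which is at least $1$ by admissibility. Consider the potential $E_tA_t^{2b'}$, which starts at most at $1$. Take $t<\tau$ with $A_t\le B_*$. If the potential is at most $\Psi$, then its next value is at most $9\Psi$, because $b'<1$.

Suppose instead that it exceeds $\Psi$. Claim 6 with $B=\kappa A_t$ gives $G$ with $\mathcal E_S(G)\le\kappa^2E_t$. By (6), $(k-2\kappa)E_t\le(1+\kappa)^2\rho_tA_t$. Writing $s=\|g_t\|_S/A_t$, inequality (5) gives $E_{t+1}\le(1-2b's)E_t$. As $(1-2b's)(1+s)^{2b'}\le1$, the potential does not increase.

The potential therefore stays at most $9\Psi$ up to and including the first round $t_1\le\tau$ with $A_{t_1}>B_*$, if such a round exists. At that round, $A_{t_1}\le3B_*$ and $E_{t_1}\le C\varepsilon$. By (5), the steps from $t_1$ to $\tau$ have total size at most $C\varepsilon/\lambda$. In either case, $A_t\le CB_*$ for all $t\le\tau$.

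Each step before $\tau$ has size at least $c\lambda$, so $\tau\le C\varepsilon/\lambda^2$. Finally, (6) with $t=\tau$ and $B=B_*$ gives $E_\tau\le C\varepsilon$. ∎

**Rounding.** Let $\mathcal F_n$ be the set of sums of at most $n$ regression trees with leaf values in $m^{-3}\mathbb Z\cap[-m,m]$. Then $\ln|\mathcal F_n|\le Cn\ln m$. Every sum of $n\le m^2$ trees bounded by $m$ is uniformly within $1/m$ of a member of $\mathcal F_n$. This applies to our trees, because
$$\|g_t\|_\infty\le\sqrt m\,\|g_t\|_S\le2\sqrt m .\tag{7}$$
Rounding changes $(\bar F-f^*)^2$ and $(\bar F-y)^2$ by at most $4/m$.

*Proof of Theorem 5.* Let $n=\lceil C\varepsilon/\lambda^2\rceil$ be the bound on $\tau$. The variables $(\bar F-f^*)^2$ lie in $[0,4]$. By the multiplicative Chernoff bound, with probability $1-\delta/4$ every $F\in\mathcal F_n$ satisfies $R(F)\le2\|\bar F-f^*\|_S^2+Cn\lambda^2$. Rounding $F_\tau$ and applying Lemma 7 gives $R(F_\tau)\le C\varepsilon+C/m\le C\varepsilon$. ∎

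## 5 Generalization lower bound

We return to least squares boosting. The training error of $F$ is the fraction of samples with $yF(x)\le0$.

**Theorem 8.** *Let $\mathcal D$ have many irrelevant features. Each of the following holds with probability $1-\delta$.*

1. *$R(F_T)\ge\bar a(Cm)$ for every $T$.*
2. *Suppose that $|f^*|\le1/2$, that $0<b<1-\eta/2$, and that $\varepsilon$ is $b$-admissible. For regression trees,*
$$R(F_T)\ge\min\big\{\bar a(C\varepsilon^2m),\ c\varepsilon,\ (\ln m)^{-C}\big\}\qquad\text{for every }T.$$
*For classification trees, the same bound holds whenever $F_0,\dots,F_{T-1}$ all have training error at least $1/20$.*

**Proof overview.** Irrelevant features always offer a step that reduces the training loss by a definite amount, and the chosen step is at least as good. So the ensemble can become more complex only by lowering its training loss. To exceed size $C\varepsilon/\lambda$, it must fit the sample better than $f^*$ does. We show that this costs test error. Before interpolation, the cost follows by counting trees. After interpolation there may be too many trees to count, and we subsample the late ones.

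**Claim 9.** *With probability $1-o(1)$, the following hold in every round.*

1. *For regression trees, $\rho_t\ge c\lambda\|r_t\|_S$ and $\|g_t\|_{\mathcal D}\le C\sqrt{\ln m}\,\|g_t\|_S$.*
2. *For classification trees, $\rho_t\ge c\|r_t\|_S/\sqrt m$ and $\|g_t\|_{\mathcal D}=\|g_t\|_S$. Also, $\rho_t$ is at least $c\lambda$ times the training error of $F_t$.*

*Proof.* By (P), $\rho_t\ge c\langle r_t,v\rangle_S$ for every $v\in[-1,1]^m$ with $\|v\|_S\le\lambda$. Assume $r_t\ne0$. The choices $v=r_t/(\sqrt m\|r_t\|_S)$ and $v=\lambda\operatorname{sign}(r_t)$ give the bounds on $\rho_t$ in part 2. The two norms agree there because $|g_t|$ is constant.

For part 1, if $\|r_t\|_\infty\le\|r_t\|_S/\lambda$, take $v=\lambda r_t/\|r_t\|_S$. For the other case, note that splitting a given irrelevant feature at $1/m$ isolates a given sample with probability at least $1/(em)$. So with probability $1-o(1)$, every sample is isolated by some stump. Isolating the largest residual gives
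$$\rho_t\ge\|r_t\|_\infty/\sqrt m\ge\|r_t\|_S/\sqrt{\ln m}\ge\lambda\|r_t\|_S .$$
Finally, by a Chernoff bound and a union bound, every possible leaf containing $n\ge1$ samples has probability at most $Cn\ln m/m$. This gives the norm comparison. ∎

Since $\|g_t\|_S=\eta\rho_t$, we have
$$\|r_t\|_S^2-\|r_{t+1}\|_S^2=\eta(2-\eta)\rho_t^2\ge\rho_t\|g_t\|_S .\tag{8}$$
Suppose $\rho_t\ge\chi\|r_t\|_S$ in all rounds. Then (8) gives $\|r_t\|_S-\|r_{t+1}\|_S\ge\chi\|g_t\|_S/2$, and
$$\sum_{s\ge t}\|g_s\|_S\le2\|r_t\|_S/\chi,\qquad\|r_t\|_S^2\le e^{-\eta\chi^2t}.\tag{9}$$
Take $t=0$, with $\chi=c\lambda$ for regression trees and $\chi=c/\sqrt m$ for classification trees. In both cases Claim 9 gives $N(F_T)\le Cm$ for all $T$, which proves part 1 of Theorem 8.

For regression trees, this argument uses only that $h_t$ is a least squares fit on its own leaves and is at least as good as the best stump. It therefore applies to greedily grown trees, with $\|h_t\|_S$ in place of $\rho_t$.

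Part 2 follows from two lemmas, both under its assumptions.

**Lemma 10.** *Fix $c_1>0$. With probability $1-\delta/2$, every $T$ such that $\rho_t\ge c_1\lambda$ for all $t<T$ satisfies $R(F_T)\ge\min\{\bar a(C\varepsilon^2m),c\varepsilon\}$.*

**Lemma 11.** *For regression trees, with probability $1-o(1)$, every $T$ with $\|r_T\|_S<1/20$ satisfies $R(F_T)\ge(\ln m)^{-C}$.*

*Proof of Theorem 8, part 2.* For classification trees, Claim 9 supplies the hypothesis of Lemma 10. For regression trees it does so when $\|r_T\|_S\ge1/20$, since the residual norms are nonincreasing. Lemma 11 covers all remaining $T$. ∎

*Proof of Lemma 10.* Assume the events of Claims 6 and 9, and let $\Delta_t=\|r_t\|_S^2-\|\xi\|_S^2$. By Chebyshev's inequality, $|\langle\xi,f^*\rangle_S|\le\lambda\le\varepsilon$ with probability $1-o(1)$. Claim 6 and Lemma 7 then give
$$\Delta_\tau=\|f^*-F_\tau\|_S^2+2\langle\xi,f^*\rangle_S-2\langle\xi,F_\tau\rangle_S\le C\varepsilon .$$
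Let $V=\max\{\varepsilon,-\Delta_T\}$. If $T>\tau$, summing (8) gives $\sum_{\tau\le t<T}\rho_t\|g_t\|_S\le\Delta_\tau-\Delta_T\le CV$. Using $\rho_t\ge c_1\lambda$ and Lemma 7, we obtain
$$A_T\le CV/\lambda,\qquad T\le C_3V/\lambda^2 .$$
If $T\le\tau$ or $V=\varepsilon$, then $N(F_T)\le C\ln m\cdot A_T^2\le C\varepsilon^2m$, and so $R(F_T)\ge\bar a(C\varepsilon^2m)$.

It remains to treat $T>\tau$ with $V=-\Delta_T>\varepsilon$. For a fixed $F$, let $Z_F=(y-f^*)^2-(y-\bar F)^2$. Then $|Z_F|\le4$, $\mathbb EZ_F\le0$ and $\mathbb EZ_F^2\le16R(F)$. From $e^x\le1+x+x^2e^{|x|}/2$ we get, for every $s>0$,
$$\mathbb Ee^{sZ_F}\le\exp\big(8s^2e^{4s}R(F)\big).$$
Fix $s$. By Markov's inequality and a union bound, with probability $1-\delta/8$, all $n\ge1$ and $F\in\mathcal F_n$ satisfy
$$\frac1m\sum_iZ_F(x_i,y_i)\le8se^{4s}R(F)+\frac{\ln(8\cdot2^n|\mathcal F_n|/\delta)}{sm}\le8se^{4s}R(F)+\frac{C_4n\lambda^2}s .$$
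The constant $C_4$ does not depend on $s$, so we may take $s=2C_3C_4$.

Clipping cannot increase the training loss, so the sample mean of $Z_{F_T}$ is at least $V$. Since $V\le4$, we have $T\le m^2$ and can round $F_T$ into $\mathcal F_T$. This gives
$$V-4/m\le C\big(R(F_T)+4/m\big)+V/2 .$$
As $V\ge\varepsilon\ge\lambda$ is much larger than $1/m$, we conclude that $R(F_T)\ge c\varepsilon$. ∎

*Proof of Lemma 11.* We construct a set with a short description that contains half of the sample and has probability $O(R(F_T)+1/m)$. A union bound then shows that such a set cannot be very small.

*Splitting the ensemble.* Assume the event of Claim 9. Let $T_1$ be the smaller of $T$ and the first round with $\|r_t\|_S\le(\ln m)^{-2}$. Write $F_T=G+H$, where $G=F_{T_1}$ and $H=\sum_{T_1\le t<T}g_t$. Then $\|y-G\|_S<1/20$ and $\|H\|_S\le2(\ln m)^{-2}$. By (9),
$$T_1\le\frac{Cm\ln\ln m}{\ln m},\qquad\sum_{T_1\le t<T}\|g_t\|_S\le\frac{C\sqrt m}{(\ln m)^{5/2}} .$$

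*Subsampling the late trees.* Keep each nonzero tree of $H$ independently with probability $q_t=\min\{1,400\sqrt m\|g_t\|_S\}$. Let $\hat H$ be the sum of $g_t/q_t$ over the kept trees. The expected number of kept trees is at most $Cm(\ln m)^{-5/2}$, and
$$\mathbb E\|\hat H\|_S^2\le\|H\|_S^2+\sum_{T_1\le t<T}\frac{\|g_t\|_S}{400\sqrt m}=o(1).$$
Moreover, at every point $x$ of the domain,
$$|H(x)|\ge0.1\quad\Longrightarrow\quad\Pr\big[|\hat H(x)|\le1/200\big]\le1/4 .\tag{10}$$
To see this, note that $\hat H(x)-H(x)$ is a sum of independent centered variables, each bounded by $1/400$ because of (7). Let $\sigma^2$ be its variance. If $\sigma\le0.04$, Chebyshev's inequality bounds the probability by $(0.04/0.095)^2<1/4$. If $\sigma>0.04$, the Berry–Esseen theorem places the distribution function within $1/(400\sigma)$ of a Gaussian one. The probability is then at most $0.01/(\sigma\sqrt{2\pi})+2/(400\sigma)<1/4$.

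*Building the set.* Draw $J=\lceil8\ln m\rceil$ independent copies $\hat H_1,\dots,\hat H_J$, and define
$$U(\alpha,w)=\big\{x:\ |G(x)|\ge\alpha,\ \text{and }|\hat H_j(x)|\le w\text{ for at least }J/2\text{ indices }j\big\}.$$
Let $U_{\rm in}=U(0.8,1/800)$ and $U_{\rm out}=U(0.7,1/200)$.

A point of $U_{\rm out}$ has $|F_T(x)|\ge0.6$ or $|H(x)|\ge0.1$. Since $|f^*|\le1/2$, points of the first kind have total probability at most $100R(F_T)$. By (10) and Hoeffding's inequality, a point of the second kind lies in $U_{\rm out}$ with probability at most $e^{-J/8}\le1/m$. Hence
$$\mathbb E\Pr_{\mathcal D}[U_{\rm out}]\le100R(F_T)+1/m .$$
At most a $1/16$ fraction of the samples have $|G|<0.8$. So the expected fraction of samples outside $U_{\rm in}$ is at most $1/16+2\cdot800^2\,\mathbb E\|\hat H\|_S^2=1/16+o(1)$.

By Markov's inequality, some outcome of the subsampling has all three of the following properties:

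- $\Pr_{\mathcal D}[U_{\rm out}]\le400R(F_T)+4/m$;
- $U_{\rm in}$ contains at least half of the sample;
- the $J$ copies together contain at most $Cm(\ln m)^{-3/2}$ trees.

Fix this outcome, and round $G,\hat H_1,\dots,\hat H_J$ as in Section 4. Let $U$ be the set $U(0.75,1/400)$ formed from the rounded functions. Then $U_{\rm in}\subseteq U\subseteq U_{\rm out}$.

*The union bound.* The set $U$ is described by $O(m\ln\ln m/\ln m)$ rounded trees, each labeled with one of $J+1$ sums. It therefore belongs to a family of at most $(\ln m)^{C_5m}$ sets that depends on neither $S$ nor $T$. Let $q=(\ln m)^{-2C_5-1}$. The probability that some member of the family has measure at most $q$ and contains half of the sample is at most
$$(\ln m)^{C_5m}\,2^m\,q^{m/2}=\big(2/\sqrt{\ln m}\big)^m=o(1).$$
Outside this event, $400R(F_T)+4/m\ge q$ for every $T$ in question. This proves the lemma and completes the proof of Theorem 8. ∎

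## A Proof of Claim 4

Let $w_j=\sqrt{P_j}$ for regression trees and $w_j=1$ for classification trees. In both cases $(nw_n)^{-2b}=\Theta(n^{-\nu})$.

For the upper bound, let $F$ equal $f^*$ on the first $n$ categories and $0$ elsewhere. This takes one stump per category, plus a constant in the case of classification trees. We have $\sqrt{N(F)}\le C\sum_{j\le n}w_j\le Cnw_n$ and $\|F-f^*\|_{\mathcal D}^2\le Cn^{-\nu}$. For $N\le m$ we need only $n\le Cm^{3/2}\le m^2$, so the required indicators exist. Thus $a(N)\le CN^{-b}$.

For the lower bound, let $z$ denote the irrelevant features, and write $g(0,z)$ for the value of a tree $g$ when all indicators vanish. The tree tests fewer than $L$ indicators. It therefore takes the value $g(0,z)$ on all but fewer than $L$ categories, and hence on a set of categories of probability at least $c$. For both kinds of tree, it follows that
$$\sum_jw_j\,|g(j,z)-g(0,z)|\le C\Big(\sum_jP_j\,g(j,z)^2\Big)^{1/2}.$$
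Let $N(F)\le N$. Summing over the trees of $F$ and averaging over $z$ gives
$$\mathbb E_z\sum_jw_j\,|F(j,z)-F(0,z)|\le C\sqrt N .$$
Take the least even $n$ with $nw_{2n}\ge16C\sqrt N$. In expectation over $z$, at most $n/4$ categories $j\in(n,2n]$ have $|F(j,z)-F(0,z)|>1/4$.

Split $(n,2n]$ into $n/2$ consecutive pairs. In expectation, at least $n/4$ pairs contain no such category. On each of these pairs, the values of $\bar F$ differ by at most $1/2$, whereas those of $f^*$ differ by $1$. So one member of the pair has $|\bar F-f^*|\ge1/4$. Therefore $R(F)\ge nP_{2n}/64\ge cn^{-\nu}\ge cN^{-b}$. ∎
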